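# Optimal Convergence Rate of Information Geometric Optimization with Isotropic Gaussian Distribution Under a Single Sample

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast information geometric optimization (IGO) with isotropic Gaussian distributions can converge when it draws one sample per iteration and stores nothing but its mean and variance. The known finite-sample analysis, in which the utility is proportional to the objective value divided by the variance, gives a rate of about $1/d^2$ per evaluation on the $d$-dimensional sphere function. We prove that shifting and saturating this utility yields almost sure geometric convergence from every initial state, at a rate arbitrarily close to $1/(2d)$ in high dimension. On convex quadratic functions with bounded condition number, the corresponding rate is an explicit function of the eigenvalues of the Hessian. When the smallest eigenvalue is not an outlier, we prove that this rate is asymptotically optimal, including its constant, over all fixed sample sizes, nonnegative utilities, and rules for the variance. In particular, the single-sample algorithm is asymptotically at least 1.23 times as fast as the (1+1) evolution strategy with any step-size control.

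**CCS CONCEPTS:** Theory of computation → Theory of randomized search heuristics

**KEYWORDS:** Information Geometric Optimization, Single Sample, Utility Function, Optimal Convergence Rate, Theory

## 1 INTRODUCTION

Information geometric optimization (IGO) [13] turns a parametric family of distributions into a black-box optimizer. Each iteration draws $n$ samples, assigns a utility to each, and moves the parameters along the estimated natural gradient of the expected utility.

Uchida, Shirakawa, and Akimoto [17] computed the expected single-step behavior of IGO with the Gaussian distributions $\mathcal N(m,\beta I_d)$ on the sphere function, using the utility $-f(x)/(2\beta)$. They later extended the analysis to convex quadratic functions [18]. On the sphere function they found that the ratio $\|m\|^2/\beta$ has to be stable, that this limits the rate of decrease per iteration to about $n/d^2$, and that the best sample size is $n=1$.

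With $n=1$, the algorithm never compares two objective values. Its rate is also worse, by a factor of order $d$, than that of evolution strategies (ES), which do compare them. We ask whether this loss is necessary. *How fast can single-sample IGO be if the utility is an arbitrary function of $f(x)/\beta$?*

Earlier analyses do not answer this question. Infinite-sample models [1, 9] omit the estimation noise that causes the loss. Markov chain methods establish almost sure geometric behavior of ranking-based ES [16], with a positive rate on quadratic functions for large damping and a small learning rate [6]. Drift analysis shows that the (1+1)-ES has a rate at least of order $\lambda_d/\mathrm{Tr}(A)$ on $f(x)=x^{\mathrm T}Ax$, where $\lambda_1\ge\dots\ge\lambda_d>0$ are the eigenvalues of $A$ [11]. These results do not identify an optimal constant. Optimal constants are known for ES on the sphere function [2, 8, 15], where they are attained by setting the step-size in proportion to the distance to the optimum. Single-sample gradient estimates are classical [5, 19], and their variance is usually reduced by subtracting a baseline formed from stored objective values [19, 20].

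We show that the loss can be avoided without storing any objective value. Our answer is the quantity

$$\Gamma(A)=\max_{0<\zeta<\lambda_d}\ \frac{2\zeta}{\sum_{i=1}^d\lambda_i^2/(\lambda_i-\zeta)},\qquad \Gamma(I_d)=\frac1{2d}. \tag{1}$$

In high dimension, single-sample IGO with an explicit decreasing utility reduces $\ln f(m)$ by essentially $\Gamma(A)$ per evaluation. Under a regularity condition on the spectrum, no nonnegative weighting of a fixed number of isotropic samples by their objective values does better. The mechanism is the stable ratio of [17]: once $f(m)/\beta$ is held in a narrow range, the variance itself serves as the baseline.

Eigenvalue equations of the kind underlying (1) appear in the mean-value dynamics of ES on ellipsoids [3] and in the analysis of constant-step stochastic gradient descent [14]. To our knowledge, the optimality of (1) over adaptive rules and its attainment by a single-sample algorithm are both new. Our potential function is suggested by the variational formula for principal eigenvalues [4], and our use of time averages follows the idea of stochastic averaging [10].

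Section 2 fixes the setting, and Section 3 proves the upper bound on the rate. Section 4 introduces the utility and analyzes one step. Section 5 proves that the ratio is stable and that the bound is attained. Sections 6 and 7 discuss consequences and limitations.

## 2 INFORMATION GEOMETRIC OPTIMIZATION

We minimize $f(x)=x^{\mathrm T}Ax$ with $A$ positive definite. As in [17], the minimum value is zero. The algorithm commutes with translations and rotations, so we place the optimum at the origin and take $A$ diagonal.

At iteration $t$, IGO draws independent $\xi_i\sim\mathcal N(0,I_d)$ and evaluates $x_i=m_t+\sqrt{\beta_t}\,\xi_i$ for $i=1,\dots,n$. With utilities $u_i$ and learning rates $c_m,c_\beta>0$, it sets

$$m_{t+1}=m_t+\frac{c_m}{n}\sum_{i=1}^n u_i\,(x_i-m_t),\qquad 
\beta_{t+1}=\beta_t+\frac{c_\beta}{n}\sum_{i=1}^n u_i\left(\frac{\|x_i-m_t\|^2}{d}-\beta_t\right). \tag{2}$$

By *single-sample IGO* we mean $n=1$ and $u_1=u(f(x_1)/\beta_t)$. The choice of [17] on the sphere function is $u(y)=-y/2$. The variance remains positive for all states and samples exactly when $0\le c_\beta u<1$. We call such a utility *admissible*.

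A positive factor in $A$ can be absorbed into $u$ and does not change $\Gamma(A)$. We therefore assume

$$\mathrm{Tr}(A)=d,\qquad 1/\kappa\le\lambda_i\le\kappa, \tag{3}$$

where $\kappa$ does not depend on $d$. Define

$$S(\zeta)=\frac1d\sum_{i=1}^d\frac{\lambda_i^2}{\lambda_i-\zeta},\qquad\text{so that}\qquad d\,\Gamma(A)=\max_{0<\zeta<\lambda_d}\frac{2\zeta}{S(\zeta)}.$$

Since $S\ge1$ and $S(\lambda_d/2)\le2$, we have

$$\lambda_d/2\le d\,\Gamma(A)\le2\lambda_d. \tag{4}$$

Throughout, $N$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $x_\pm=\max(\pm x,0)$. The $L^k$ norm of a random variable is $\|\cdot\|_k$. In single-step calculations, expectations and norms are conditional on the past $\mathcal F_t$. A prime on a state variable marks its updated value, and $\Delta V=V'-V$. The symbols $c,C$ denote positive constants independent of $d$ and of the state. The notation $o(\cdot)$ refers to $d\to\infty$ and is uniform in the state.

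We use two standard facts. The first is Gaussian integration by parts [12, Section 1.3]. Let a function $G$ and a vector field $V$ belong to the Gaussian Sobolev space $W^{1,2}$, and put $\mathcal DV=V\cdot\xi-\operatorname{div}V$. Then

$$\mathbb E[G\,\mathcal DV]=\mathbb E[\nabla G\cdot V],\qquad \mathbb E[(\mathcal DV)^2]\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_{\mathrm F}^2. \tag{5}$$

The second is the martingale strong law [7, Theorem 2.18]. If $(Z_t)$ is adapted and $\sum_t\mathbb E[Z_t^2]/t^2<\infty$, then almost surely

$$\frac1T\sum_{t<T}\big(Z_{t+1}-\mathbb E[Z_{t+1}\mid\mathcal F_t]\big)\to0. \tag{6}$$

## 3 LIMIT OF THE CONVERGENCE RATE

This section treats the larger class of updates

$$m_{t+1}=m_t+\sum_{i=1}^n\alpha_i\xi_i, \tag{7}$$

where $\alpha=(\alpha_1,\dots,\alpha_n)$ is any measurable function of the past and of $f(x_1),\dots,f(x_n)$. The variance $\beta_t>0$ is any function of the past. Both may depend on $A$ and on the position of $m_t$ relative to the optimum.

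### 3.1 Information in One Objective Value

We first show that one objective value says almost nothing about a given component of the sample orthogonal to the gradient, whatever the variance is.

**Lemma 3.1.** *Assume (3) and $d\ge10$. Let $z\in\mathbb R^d$, and let $v$ be a unit vector orthogonal to $Az$. For every bounded measurable $\psi$,*

$$\big|\mathbb E[\psi(f(z+\xi))\,v\cdot\xi]\big|\le Cd^{-1/2}\,\|\psi(f(z+\xi))\|_2.$$

*Proof.* By density in $L^2$, we may take $\psi$ smooth with compact support. Put $w=A(z+\xi)$ and $V=(v\cdot w)w/\|w\|^2$. Differentiation gives

$$\|V\|=\frac{|v\cdot w|}{\|w\|},\qquad \|\nabla V\|_{\mathrm F}\le\frac{\kappa}{\|w\|}+\frac{\kappa\sqrt d\,|v\cdot w|}{\|w\|^2}.$$

The variable $v\cdot w=v\cdot A\xi$ is centered normal with variance at most $\kappa^2$. A noncentral chi-square variable stochastically dominates the central one, so $\mathbb E\|w\|^{-8}\le\kappa^8\,\mathbb E\|\xi\|^{-8}\le Cd^{-4}$. The Cauchy–Schwarz inequality and (5) now give $\mathbb E[(\mathcal DV)^2]\le C/d$.

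The field $v-V$ is orthogonal to $\nabla_\xi f(z+\xi)=2w$. Hence (5) gives $\mathbb E[\psi\,v\cdot\xi]=\mathbb E[\psi\,\mathcal DV]$, and the claim follows from the Cauchy–Schwarz inequality. □

### 3.2 Analysis of Arbitrary Weights

Call a sequence of matrices satisfying (3), indexed by $d$, *regular* if for every $\delta>0$ the fraction of eigenvalues in $[\lambda_d,(1+\delta)\lambda_d)$ is bounded away from zero. The sphere function is regular. So are ellipsoid functions with a fixed condition number and linearly or geometrically spaced eigenvalues.

Define a constant $\vartheta$ as follows:

- $\vartheta=1$ for unrestricted weights;
- $\vartheta=1/2$ if all $\alpha_i$ are nonnegative;
- $\vartheta=\max_r\varphi(r)^2/\Phi(r)\approx0.405$ if $n=1$ and $\alpha_1\in\{0,\sqrt{\beta_t}\}$, as in the (1+1)-ES.

**Theorem 3.2.** *Fix a regular sequence, a sample size $n$, and $\epsilon>0$. There is $d_0$ such that, for $d\ge d_0$, every process (7) with $m_0\ne0$ satisfies*

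$$\liminf_{t\to\infty}\frac{\ln f(m_t)}{nt}\ge-(1+\epsilon)\,2\vartheta\,\Gamma(A)\quad\text{almost surely}.$$

*Proof.* We construct a potential function whose expected decrease is bounded in every state.

*Step 1: the potential.* Fix a small $\delta>0$ and let $\mu_j=(1+\delta)^j\lambda_d$ for $j\ge0$. Block $j$ consists of the coordinates with $\lambda_i\in[\mu_j,\mu_{j+1})$. Write $\nu_jd$ for its size and $\Pi_j$ for its projection. The number of nonempty blocks is bounded.

Discard the blocks with $\nu_j<\nu_*$, where $\nu_*>0$ is a constant. Each coordinate outside block $0$ contributes at most $\kappa^3/(\delta d)$ to $S(\zeta)$. By regularity, we can thus choose $\nu_*$ so that block $0$ is kept and the discarded coordinates contribute at most $\delta$ to $S(\zeta)$, for all $\zeta\in(0,\lambda_d)$. From now on, $j$ ranges over the kept blocks. Then

$$\tilde S(\zeta):=\sum_j\frac{\nu_j\mu_j^2}{\mu_j-\zeta}\ge\frac{1-\delta}{(1+\delta)^2}\,S(\zeta). \tag{8}$$

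The function $\tilde S(\zeta)/\zeta$ diverges at both ends of $(0,\lambda_d)$. Let $\zeta$ be its minimizer and $M$ its minimum. Then

$$M=\frac{\tilde S(\zeta)}{\zeta}=\sum_j\frac{\nu_j\mu_j^2}{(\mu_j-\zeta)^2},$$

and comparison with the point $\lambda_d/2$ gives $M\le4\kappa$. Set $w_j=\nu_j\mu_j^2/(M(\mu_j-\zeta)^2)$. These weights satisfy $w_j\ge\nu_*/(4\kappa)$ and

$$\sum_jw_j=1,\qquad\sum_jw_j\mu_j=2\zeta,\qquad\Big(\sum_j\mu_j\sqrt{w_j\nu_j}\Big)^2=\zeta\tilde S(\zeta). \tag{9}$$

With $r_j=\|\Pi_jm\|$, define

$$\Psi(m)=\sum_jw_j\ln r_j^2\le\ln\big(f(m)/\lambda_d\big).$$

*Step 2: expansion of one step.* Suppose all $r_j>0$, and rescale so that $\min_jr_j=1$. Write $\|\Pi_jm'\|^2/r_j^2=1+y_j$, where

$$y_j=\frac{2\,\alpha\cdot N_j}{r_j}+\frac{\|\sum_i\alpha_i\Pi_j\xi_i\|^2}{r_j^2},\qquad N_j=\Big(\frac{\xi_i\cdot\Pi_jm}{r_j}\Big)_{i\le n}\sim\mathcal N(0,I_n).$$

For any $\alpha$, the quantity $1+y_j$ is at least the squared sine of the angle between $\Pi_jm$ and the span of the $\Pi_j\xi_i$. This squared sine has the law $\mathrm{Beta}((\nu_jd-n)/2,\,n/2)$. Consequently $\|(\Delta\Psi)_-\|_2\le C$.

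Let $\Omega$ be the event that, for all $j$, we have $\|N_j\|\le\ln d$ and the eigenvalues of the Gram matrix of $(\Pi_j\xi_i)_{i\le n}$ lie within $(1\pm d^{-1/4})\nu_jd$. By Gaussian and chi-square tail bounds, $\Pr(\Omega^c)$ decays faster than every power of $d$.

On $\Omega$, all $y_j\ge-C(\ln d)^2/d$. We distinguish two cases on this event.

- If $\|\alpha\|>(\ln d)^2/d$, a block with $r_j=1$ has $y_j\ge c(\ln d)^4/d$. Since $w_j\ge c$, we get $\Delta\Psi\ge0$ for large $d$.
- Otherwise all $|y_j|\le C(\ln d)^4/d$, and $\ln(1+y_j)=2\alpha\cdot N_j/r_j+\nu_jd\|\alpha\|^2/r_j^2+o(1/d)$.

Put $\hat\alpha=\alpha\,\mathbf 1\{\|\alpha\|\le(\ln d)^2/d\}$. In both cases, $\Delta\Psi\ge J-o(1/d)$ on $\Omega$, where

$$J=\sum_i\big(2\hat\alpha_i\,q\cdot\xi_i+db\,\hat\alpha_i^2\big),\qquad q=\sum_j\frac{w_j\Pi_jm}{r_j^2},\qquad b=\sum_j\frac{w_j\nu_j}{r_j^2}.$$

Here $\|q\|\le1$ and $b\le1$. Thus $\Delta\Psi$ is bounded below by

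$$Z=(J-o(1/d))\mathbf 1_\Omega-(\Delta\Psi)_-\mathbf 1_{\Omega^c},$$

which satisfies $\|Z\|_2\le C$ and $\mathbb EZ\ge\mathbb EJ-o(1/d)$.

*Step 3: the expected decrease.* Let $e=Am/\|Am\|$. Condition on the samples other than $\xi_i$, and apply Lemma 3.1 with $z=m/\sqrt\beta$ to the component of $q$ orthogonal to $e$. This gives

$$\mathbb E[\hat\alpha_i\,q\cdot\xi_i]=(q\cdot e)\,\mathbb E[\hat\alpha_i\,e\cdot\xi_i]+o(1/d).$$

Moreover, $(\mathbb E[\hat\alpha_i\,e\cdot\xi_i])^2\le\vartheta\,\mathbb E[\hat\alpha_i^2]$. For the first two values of $\vartheta$, this is the Cauchy–Schwarz inequality with $\mathbb E[N^2]=1$ or $\mathbb E[N_\pm^2]=1/2$. For the third, among events $E$ of a given probability, $|\mathbb E[N\mathbf 1_E]|$ is largest when $E$ is a tail event of $N$ of the form $\{N\le r\}$. Minimizing over $\mathbb E[\hat\alpha_i^2]$ yields

$$\mathbb EJ\ge-\frac{n\vartheta}{d}\,\frac{(q\cdot Am)^2}{b\,\|Am\|^2}-o(1/d).$$

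By (9), $0\le q\cdot Am\le2(1+\delta)\zeta$. By the Cauchy–Schwarz inequality and (9),

$$b\,\|Am\|^2\ge\sum_j\frac{w_j\nu_j}{r_j^2}\,\sum_j\mu_j^2r_j^2\ge\zeta\tilde S(\zeta).$$

Together with (8), this gives

$$\mathbb EZ\ge-\frac{(1+\delta)^4}{1-\delta}\,2n\vartheta\,\Gamma(A)-o(1/d). \tag{10}$$

*Step 4: summation.* If the mean never moves, the claim is trivial. After the first nonzero step, all $r_j$ are almost surely positive and remain so. For a block that was zero, this holds because the $\Pi_j\xi_i$ are linearly independent. For any other block, it follows from the angle bound in Step 2. Apply (6) to the variables $Z$ from that time on. The theorem follows from (10) and (4), by taking $\delta$ small and then $d$ large. □

The function $\ln f$ would not serve as the potential, because it can decrease quickly when $m$ lies along the large eigenvalues. The potential $\Psi$ accounts for the error that such a step adds to the other blocks.

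## 4 ANALYSIS OF THE SINGLE-SAMPLE ALGORITHM

### 4.1 Utility Function

For $K\ge2$, define a bounded, strictly decreasing approximation of $x_-$ by

$$g(x)=\begin{cases}K-e^{x+K-1},&x\le1-K,\\ -x,&1-K\le x\le-1/K,\\ 27K^{-1}(Kx+4)^{-3},&x\ge-1/K.\end{cases}$$

Its derivative is Lipschitz continuous. With $\tau=d^{3/5}$, we choose

$$u(y)=\tau\,g\Big(\frac{y-\tau^2}{2\tau}\Big),\qquad c_m=\frac ad,\qquad c_\beta=\frac{2a\zeta}{d}, \tag{11}$$

where

$$1/\kappa\le a\le\kappa,\qquad0<\zeta\le\lambda_d-1/\kappa. \tag{12}$$

On the linear part of $g$, we have $u(y)=\tau^2/2-y/2$, which is the utility of [17] plus a constant. Since $0<c_\beta u\le C\tau/d$, the utility is admissible for large $d$. From here on, constants may depend on $\kappa$, $K$, and the order of a moment, but not otherwise on $A$, $a$, or $\zeta$.

The rate will be expressed through

$$h=\frac{2}{aS(\zeta)}\in[2/\kappa^2,\,2\kappa],$$

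where the range follows from $1\le S(\zeta)\le\lambda_d/(\lambda_d-\zeta)\le\kappa$. Let $P(h)=\Phi(-\theta)$, where $\theta$ solves

$$\mathbb E[(\theta+N)_-^2]=h\,\Phi(-\theta). \tag{13}$$

In particular, $P(1)=1/2$. We also define

$$\bar D(s,q)=-\mathbb E[g'(s+\sqrt qN)],\qquad\bar H(s,q)=\mathbb E[g(s+\sqrt qN)^2].$$

**Lemma 4.1.** *Equation (13) has a unique solution, which is continuous in $h>0$. Given $\epsilon>0$ and $\kappa$, there is $K$ such that, for all $s\in\mathbb R$, $q\in[1/\kappa,\kappa]$, and $h\in[2/\kappa^2,2\kappa]$,*

$$\bar H(s,q)=hq\,\bar D(s,q)\quad\Longrightarrow\quad|\bar D(s,q)-P(h)|<\epsilon.$$

*Proof.* Include $g(x)=x_-$ as the case $K=\infty$. For finite $K$, inspection of the three pieces shows that $g^2/|g'|$ decreases strictly from $\infty$ to $0$. For $K=\infty$, the same holds on $(-\infty,0)$. Hence $\psi=g^2+hqg'$ is positive to the left of some point $x_0$, nonpositive to its right, and negative on an interval there.

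Let $\varphi_q$ be the density of $\sqrt qN$. Then

$$e^{(s-x_0)^2/(2q)}\big(\bar H-hq\bar D\big)(s,q)=\int\psi(x_0+r)\,e^{r(s-x_0)/q}\,\varphi_q(r)\,\mathrm dr.$$

The right-hand side decreases strictly in $s$, from $+\infty$ to $-\infty$. So $\bar H-hq\bar D$ has exactly one zero in $s$ and changes sign there. The zero is therefore continuous in $(q,h)$. For $K=\infty$ it equals $\sqrt q\,\theta$, and $\bar D=P(h)$ at that point.

As $K\to\infty$, the functions $g$ and $g'$ converge almost everywhere to their versions for $K=\infty$, with $0\le g\le1+|x|$ and $|g'|\le1$. By dominated convergence, $\bar H$ and $\bar D$ converge locally uniformly. The sign change forces the zeros to converge uniformly on compact sets of $(q,h)$, which proves the implication. □

### 4.2 Expected Single-Step Behavior

We describe the state by

$$z=\frac m{\sqrt\beta},\qquad R=\frac{f(m)}{\beta},\qquad s=\frac{R+d-\tau^2}{2\tau},\qquad p_i=\frac{\lambda_iz_i^2}{R},\qquad Q=\sum_ip_i\lambda_i.$$

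Thus $s$ is a rescaled version of the ratio $R$, and the probability vector $p$ records how $f(m)$ is spread over the coordinates. If $m=0$, take $p$ uniform. We abbreviate

$$\rho=\frac\tau d=d^{-2/5},\qquad\bar s=1+s_+,\qquad\omega=\frac R{\tau^2}=1+\frac{2s}{\tau}-\frac d{\tau^2}\le\bar s.$$

The argument of $g$ in (11) is $s+X$, where

$$X=\frac{z^{\mathrm T}A\xi}{\tau}+\frac{\xi^{\mathrm T}A\xi-d}{2\tau}.$$

Let $G_j=g^{(j)}(s+X)$ for $j=0,1,2$, and set $D=-\mathbb EG_1$ and $H=\mathbb E[G_0^2]$. For a diagonal matrix $B$, the update (2) gives

$$T_B:=\frac{m'^{\mathrm T}Bm'-m^{\mathrm T}Bm}{\beta}=2a\rho\,G_0\,z^{\mathrm T}B\xi+a^2\rho^2G_0^2\,\xi^{\mathrm T}B\xi,$$

$$Y:=\frac{\beta'}{\beta}-1=2a\zeta\rho\,G_0\Big(\frac{\|\xi\|^2}{d}-1\Big).$$

**Lemma 4.2.** *Let the entries of $B$ have absolute value at most $\kappa$. For each fixed $k\ge1$, all large $d$, and every state,*

$$\|T_B\|_k\le C\tau\rho\,\bar s^{-2},\qquad\|Y\|_k\le C\rho\,d^{-1/2}\bar s^{-3},\qquad\|\Delta s\|_k\le Cd^{-3/10}\bar s^{-2}, \tag{14}$$

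*and*

$$\mathbb ET_B=\tau\rho\Big[-2aD\,\frac{z^{\mathrm T}BAz}{\tau^2}+a^2H\,\frac{\mathrm{Tr}(B)}d+o(1)(1+\omega)\bar s^{-4}\Big], \tag{15}$$

$$\mathbb EY=\frac{2a\zeta}{d}\big[-D+o(1)\bar s^{-4}\big], \tag{16}$$

$$\mathbb E\Delta s=\frac{a\rho}2\big[aH-2\omega(Q-\zeta)D+o(1)(1+\omega)\bar s^{-4}\big]. \tag{17}$$

*Proof.* Gaussian moment bounds give $\|z^{\mathrm T}B\xi\|_k\le C\sqrt R$ and $\|\xi^{\mathrm T}B\xi-\mathrm{Tr}(B)\|_k\le C\sqrt d$. Hence $\|X\|_k\le C\bar s^{1/2}$, and $\Pr(|X|>\bar s/2)\le C\bar s^{-k/2}$ for each $k$. Since $|g^{(j)}(x)|\le C(1+x_+)^{-3-j}$, splitting according to this event gives

$$\|G_j\|_k\le C\bar s^{-3-j}. \tag{18}$$

Hölder's inequality and $R\le\tau^2\bar s$ now give the first two bounds in (14). For large $d$ we have $Y\ge-1/2$, and $R'=(R+T_A)/(1+Y)$ implies

$$(1+Y)\Delta R=T_A-RY. \tag{19}$$

The third bound follows, because $\Delta s=\Delta R/(2\tau)$ and $\rho\le\tau\rho\,d^{-1/2}=d^{-3/10}$.

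For the expectations, use (5) and $\nabla X=A(z+\xi)/\tau$. We obtain

$$\mathbb E[G_0\,z^{\mathrm T}B\xi]=\tau^{-1}\mathbb E[G_1\,z^{\mathrm T}BA(z+\xi)]=\tau^{-1}\big(-D\,z^{\mathrm T}BAz+O(\sqrt R\,\bar s^{-4})\big).$$

Together with $\mathbb E[G_0^2\,\xi^{\mathrm T}B\xi]=H\,\mathrm{Tr}(B)+O(\sqrt d\,\bar s^{-6})$, this proves (15). Similarly,

$$\tau\,\mathbb E[G_0(\|\xi\|^2-d)]=\mathbb E[G_1\,\xi^{\mathrm T}A\xi]+\mathbb E[G_1\,z^{\mathrm T}A\xi].$$

The first term is $-Dd+O(\sqrt d\,\bar s^{-4})$. By (5) again, the second is

$$\tau^{-1}\mathbb E[G_2\,z^{\mathrm T}A^2(z+\xi)]=O\big(\tau^{-1}(R+\sqrt R)\,\bar s^{-5}\big)=O(\tau\bar s^{-4}).$$

This proves (16). Finally, (14) gives $\mathbb E|Y\Delta R|=o(\tau\rho)\bar s^{-5}$. Taking expectations in (19) and using $z^{\mathrm T}A^2z=\tau^2\omega Q$ yields (17). □

## 5 STABLE VALUE OF THE RATIO

We now pass from one step to the whole trajectory. The initial state, with $\beta_0>0$, is arbitrary. For a nonnegative function $V$ of the state, write

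$$\langle V\rangle=\limsup_{T\to\infty}\frac1T\sum_{t<T}V_t.$$

All bounds on such averages hold almost surely for each large $d$. Their $o(\cdot)$ terms are deterministic and independent of the initial state.

The first lemma shows that the ratio $R$ spends almost all of its time within $O(\tau)$ of $\tau^2-d$.

**Lemma 5.1.** *There is a constant $s_1$ such that*

$$\langle\mathbf 1\{|s|>s_1\}\rangle=o(1),\qquad\langle\mathbf 1\{R<\tau^2/2\}\rangle=o(1/d).$$

*Moreover, $R_t/\sqrt t\to0$ almost surely as $t\to\infty$.*

*Proof.* When $s$ exceeds a large constant, $\Pr(|X|\le\bar s/2)\ge1/2$, and so $D\ge c\bar s^{-4}$. In this range we also have $\omega\ge1/2$ and, by (18), $H\le C\bar s^{-6}$. When $s\le0$, we have $\omega\le1$ and $\|X\|_2\le C$. Hence $H$ is arbitrarily close to $K^2$, and $D$ to $0$, once $-s$ exceeds a large constant. Since $Q-\zeta\ge1/\kappa$, (17) gives a constant $s_0$ such that, for large $d$,

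$$\operatorname{sign}(s)\,\mathbb E\Delta s\le-c\rho\,\bar s^{-4}\qquad\text{whenever }|s|\ge s_0.$$

Let $s_1=s_0+1$, and put $U_j=(|s|-s_0)_+^j$ for $j\in\{5,9\}$. Taylor's formula and (14) give

$$\mathbb E\Delta U_j\le-c\rho\,(|s|-s_0)_+^{j-1}\bar s^{-4}+Cd^{-3/5}(1+|s|)^{j-2}\bar s^{-4}.$$

Since $d^{-3/5}=o(\rho)$, the first term absorbs the second when $|s|>s_1$. Thus

$$\mathbb E\Delta U_j\le-c\rho\,|s|^{j-1}\bar s^{-4}\,\mathbf 1\{|s|>s_1\}+o(\rho). \tag{20}$$

Fix $d$ and the initial state, and put $L_t=(1+|s_t|)^8\bar s_t^{-4}$, where $s_t$ here denotes the value of $s$ at time $t$. Summing (20) with $j=9$ shows that $\sum_{t<T}\mathbb EL_t$ grows at most linearly in $T$. Summation by parts gives $\sum_t\mathbb EL_t/t^2<\infty$. In particular $\bar s_t^4/t^2\le L_t/t^2\to0$ almost surely, which proves $R_t/\sqrt t\to0$.

By (14), the conditional second moment of $\Delta U_5$ is at most $CL_t$, so (6) applies to these increments. Since $U_5\ge0$, inequality (20) yields

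$$\big\langle|s|^4\bar s^{-4}\,\mathbf 1\{|s|>s_1\}\big\rangle=o(1).$$

The first bound follows. If $R<\tau^2/2$, then $s\le-\tau/5$ and $\bar s=1$. The frequency of this event is therefore $o(\tau^{-4})$, which is $o(1/d)$. □

For bounded $s$, we have $\omega=1+o(1)$, and $X$ is within $o(1)$ in $L^2$ of a centered normal variable with variance $Q$. As $g'$ and $g^2$ are Lipschitz continuous, it follows that

$$D=\bar D(s,Q)+o(1),\qquad H=\bar H(s,Q)+o(1),\qquad\mathbb E\Delta s=\frac{a\rho}2\big(F(s,Q)+o(1)\big), \tag{21}$$

where

$$F(s,Q)=a\bar H(s,Q)-2(Q-\zeta)\bar D(s,Q).$$

The equation $F=0$ says that $f(m)$ and $\beta$ decrease at the same rate. It is the counterpart of the stability condition in [17].

On a general quadratic function, the direction of $m$ must stabilize as well. Let $p^*$ be the probability vector with $p_i^*\propto\lambda_i/(\lambda_i-\zeta)$, and let $Q^*=\sum_ip_i^*\lambda_i$. Since $\mathrm{Tr}(A)=d$, we have $Q^*=S(\zeta)(Q^*-\zeta)$, that is,

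$$2(Q^*-\zeta)=ahQ^*. \tag{22}$$

**Lemma 5.2.** *We have $\langle|F(s,Q)|\rangle=o(1)$ and $\langle|Q-Q^*|\rangle=o(1)$.*

*Proof.* For every bounded function $V$ of the state, (6) shows that the time average of $\mathbb E\Delta V$ tends to zero. We apply this to two functions.

As preparation, let $v\in\mathbb R^d$ with $\max_i|v_i|\le1$, and let $B=\operatorname{diag}(\lambda_iv_i)$. Since $(p'\cdot v)(R+T_A)=(p\cdot v)R+T_B$, we have

$$\Delta(p\cdot v)=\frac{T_B-(p'\cdot v)T_A}{R}.$$

For $R\ge\tau^2/2$, the bounds (14) therefore give

$$\|\Delta(p\cdot v)\|_2\le\frac Cd,\qquad\mathbb E\Delta(p\cdot v)=\frac{\mathbb ET_B-(p\cdot v)\,\mathbb ET_A}{R}+O(d^{-2}). \tag{23}$$

In particular, $\|\Delta Q\|_2\le C/d=o(\rho)$ in this range.

*The ratio.* Let $\chi\ge0$ be smooth, compactly supported, and equal to $1$ on $[-s_1,s_1]$. Set

$$V(s,Q)=\int_{-\infty}^s\chi(r)F(r,Q)\,\mathrm dr.$$

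This function and its first two derivatives are bounded. For $R\ge\tau^2/2$, Taylor's formula with (14), (21), and (23) gives

$$\mathbb E\Delta V=\frac{a\rho}2\big(\chi(s)F(s,Q)^2+o(1)\big).$$

The remaining states have frequency $o(1/d)=o(\rho)$. Hence $\langle\chi F^2\rangle=o(1)$. Since $F$ is bounded, Lemma 5.1 gives $\langle|F|\rangle=o(1)$.

*The direction.* Put $\pi_i=\lambda_i/d$. For $|s|\le s_1$, inserting (15) and (21) into (23) gives

$$d\,\mathbb E\Delta(p\cdot v)=-2a\bar D\sum_ip_i(\lambda_i-Q)v_i+a^2\bar H\,(\pi\cdot v-p\cdot v)+o(1).$$

Substituting $a\bar H=2(Q-\zeta)\bar D+F$ turns this into

$$d\,\mathbb E\Delta(p\cdot v)=2a\bar D\;p\cdot\mathcal Lv+O(|F|)+o(1),\qquad(\mathcal Lv)_i=(\lambda_i-\zeta)(\pi\cdot v-v_i). \tag{24}$$

The operator $\mathcal L$ generates a Markov chain on $\{1,\dots,d\}$ that, in state $i$, restarts from $\pi$ at rate $\lambda_i-\zeta\ge1/\kappa$. Its stationary distribution is $p^*$. Two copies of the chain can be made to restart together, at the same point, at rate $1/\kappa$. The vectors $v^{(r)}=e^{r\mathcal L}(\lambda_i-Q^*)_{i\le d}$ satisfy $p^*\cdot v^{(r)}=0$, so this coupling gives $\max_i|v_i^{(r)}|\le\kappa e^{-r/\kappa}$.

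Define the bounded function

$$W(p)=\int_0^\infty(p\cdot v^{(r)})^2\,\mathrm dr.$$

Since $\partial_rv^{(r)}=\mathcal Lv^{(r)}$,

$$\int_0^\infty2\,(p\cdot v^{(r)})(p\cdot\mathcal Lv^{(r)})\,\mathrm dr=-(Q-Q^*)^2.$$

By (23), the terms of $\Delta W$ that are quadratic in $\Delta p$ have expectation $O(d^{-2})$. For $|s|\le s_1$, equation (24) thus gives

$$d\,\mathbb E\Delta W=-2a\bar D\,(Q-Q^*)^2+O(|F|)+o(1),$$

and $\bar D\ge c$ in this range. The other states with $R\ge\tau^2/2$ have $|\mathbb E\Delta W|\le C/d$ and frequency $o(1)$. Those with $R<\tau^2/2$ have $|\mathbb E\Delta W|\le C$ and frequency $o(1/d)$. Averaging over time yields $\langle(Q-Q^*)^2\rangle=o(1)$. □

We can now determine the rate for all learning rates in the range (12).

**Theorem 5.3.** *Given $\kappa$ and $\epsilon>0$, there are $K$ and $d_0$ with the following property. Suppose that $d\ge d_0$ and that (3) and (12) hold. Then, from every initial state, single-sample IGO with (11) satisfies almost surely*

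$$\limsup_{t\to\infty}\Big|\frac{\ln\beta_t}{t}+c_\beta P(h)\Big|\le\frac\epsilon d,\qquad\limsup_{t\to\infty}\frac{\ln f(m_t)}t\le-c_\beta P(h)+\frac\epsilon d.$$

*Proof.* Choose $K$ by Lemma 4.1 with tolerance $\epsilon_1=\epsilon/(4\kappa)$. By continuity and compactness, for $|s|\le s_1$ and $(q,h)$ in the ranges of that lemma,

$$|\bar D(s,q)-P(h)|\le\epsilon_1+C\,|\bar H(s,q)-hq\bar D(s,q)|.$$

By (22), $a(\bar H-hQ\bar D)=F+O(|Q-Q^*|)$ at the point $(s,Q)$. Since $0\le D\le1$, Lemmas 5.1 and 5.2 and equation (21) give

$$\langle|D-P(h)|\rangle\le\epsilon_1+o(1).$$

Because $Y\ge-1/2$, we have $|\ln(1+Y)-Y|\le Y^2$. By (14) and (16), in every state,

$$\mathbb E\Delta\ln\beta=-c_\beta D+o(1/d),\qquad\|\Delta\ln\beta\|_2\le C.$$

The first claim follows from (6) and $c_\beta\le2\kappa/d$. The second follows from $f(m_t)=R_t\beta_t$ and $R_t/\sqrt t\to0$. □

Let $\Gamma_{\mathrm{IGO}}(A)$ be the best rate of single-sample IGO. Precisely, it is the supremum of the numbers $r$ for which some learning rates and admissible utility give $\limsup_t t^{-1}\ln f(m_t)\le-r$ almost surely from every initial state.

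**Corollary 5.4.** *For every sequence of matrices satisfying (3), $\liminf_{d\to\infty}\Gamma_{\mathrm{IGO}}(A)/\Gamma(A)\ge1$. For every regular sequence,*

$$\lim_{d\to\infty}\frac{\Gamma_{\mathrm{IGO}}(A)}{\Gamma(A)}=1.$$

*Proof.* Let $\zeta^*$ attain the maximum in (1). For $0<\delta<1$, take $\zeta=(1-\delta)\zeta^*$ and $a=2/S(\zeta)$. Then $\lambda_d-\zeta\ge\delta\lambda_d$ and $2\delta\le a\le2$, so (12) holds after enlarging $\kappa$. Here $h=1$, and since $S$ is increasing,

$$c_\beta P(1)=\frac{2\zeta}{dS(\zeta)}\ge(1-\delta)\Gamma(A).$$

Theorem 5.3 and (4) prove the first claim. An admissible utility gives a nonnegative weight in (7), so Theorem 3.2 with $\vartheta=1/2$ proves the second. □

On the sphere function, the optimal choice is $\zeta=1/2$ and $a=1$. The two learning rates then coincide, with $c_m=c_\beta=1/d$.

## 6 FURTHER DISCUSSION

We first explain where the factor $d$ comes from. Adding a constant to the utility does not change the exact natural gradient, but it changes the variance of its estimate. At the stable ratio of [17], the value $f(x)/\beta$ is of order $d$, while its informative fluctuation is of order $\sqrt d$. Under (11), Lemma 5.1 keeps $\mathbb E[f(x)]-\tau^2\beta$ at the order of the standard deviation of $f(x)$. The quantity $\tau^2\beta$ is therefore an accurate baseline, and the natural gradient update maintains it.

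Next, we consider the sample size. The authors of [17] point out that $n=1$ need not be optimal beyond the sphere function, and that it cannot be used with a ranking-based utility. On every regular sequence, Theorem 3.2 and Corollary 5.4 show that no fixed sample size improves on $n=1$ to leading order, provided the utilities are nonnegative. This includes ranking-based utilities. Allowing weights of both signs can gain at most a factor of two.

Theorem 3.2 also bounds the rate of the (1+1)-ES by about $0.81\,\Gamma(A)$, even if an oracle sets its step-size. Single-sample IGO is thus asymptotically faster by a factor of at least $1.23$. By (4), the bound also shows that the order $\lambda_d/\mathrm{Tr}(A)$ obtained in [11] is tight on regular sequences.

The results have several limitations. They take $t\to\infty$ first and then $d\to\infty$ with a bounded condition number. We have not estimated $d_0$ or the length of the initial transient. As in [17], the minimum value of $f$ must be known so that it can be set to zero. The optimal learning rates depend on the spectrum, although Theorem 5.3 covers a whole range of untuned ones. Finally, Theorem 3.2 concerns updates of the form (7), so it does not apply to methods that adapt a full covariance matrix or reuse old directions.

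## 7 CONCLUSION

We have identified the optimal convergence rate of single-sample IGO with isotropic Gaussian distributions on regular high-dimensional convex quadratic functions. It is the quantity $\Gamma(A)$ in (1). A shifted and saturated version of the utility of [17] approaches it almost surely from every initial state. On the sphere function, this raises the rate per evaluation from about $1/d^2$ to $1/(2d)$.

Two cases remain open. For spectra with a few isolated small eigenvalues, we have shown that $\Gamma(A)$ is attainable but not that it is optimal. For an unknown minimum value, we do not know whether any single-sample IGO algorithm converges geometrically.
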